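# Performance Guarantees for the Number of Heat Exchangers per Match in Heat Recovery Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential heat exchanger network synthesis minimizes the number of matches, i.e. of stream pairs that exchange heat, as a proxy for the number of heat exchangers. But a match may carry any heat profile, whereas an exchanger works at constant flow rates. We ask how many exchangers are needed per match. Let $N$ be the number of streams and $\kappa$ the ratio of the largest to the smallest heat capacity flow rate. If the matched pairs are kept, the answer may be $\Omega(N)$, even for $\kappa<2$. If the streams may be paired anew, a polynomial algorithm needs only $O(\min\{\log\kappa/\log\log\kappa,\ \log N\})$ exchangers per match of an optimal solution. For bounded $\kappa$ this is a constant-factor approximation of both objectives, whatever the number of pinches. It also shows, with a matching example, that the disaggregated big-M relaxation has integrality gap $\Theta(\log\kappa/\log\log\kappa)$. No constant works for all instances: $\Omega(\alpha(N))$ exchangers per match may be necessary, where $\alpha$ is the inverse Ackermann function. This lower bound is tight for solutions with steady heat profiles.

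## 1. Introduction

A heat recovery network cools hot process streams against cold ones, and every exchanger in it carries a fixed cost. The sequential design method first fixes the utility loads. It then minimizes the number of matches with a mixed-integer linear program (Cerda and Westerberg, 1983; Papoulias and Grossmann, 1983), and only afterwards looks for a network (Floudas et al., 1986).

The minimum number of matches problem is strongly $\mathcal{NP}$-hard (Furman and Sahinidis, 2001). With $k$ temperature intervals, Furman and Sahinidis (2004) obtain an $O(k)$ approximation ratio. Letsios et al. (2018) tighten the big-M parameters and report an $O(\log n+\log(h_{\max}/\epsilon))$ ratio for $n$ hot streams, largest heat load $h_{\max}$ and precision $\epsilon$. For one interval, Chen et al. (2025) obtain $6/5+\epsilon$. Letsios et al. (2020) survey the area.

All these guarantees count pairs of streams, and Letsios et al. (2018) caution that a good set of matches may be infeasible in the network design step. Engineers estimate the number of exchangers by the $N-1$ rule of Hohmann (1971), applied separately between consecutive pinches (Linnhoff and Hindmarsh, 1983). Wood et al. (1985) study when bypasses and mixing save units at a pinch. We know of no worst-case comparison between the two counts beyond the trivial factor $O(k)$.

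This paper makes that comparison for streams with constant heat capacities. The governing parameter is the spread $\kappa$, which also separates the balanced from the unbalanced test cases in Letsios et al. (2018). The number of exchangers per match is bounded for every fixed $\kappa$, but not uniformly in $\kappa$. The upper bound is algorithmic, so it also approximates the number of matches. If the heat capacities are multiples of $\epsilon$ and the streams span at least one degree, then $\kappa\le nh_{\max}/\epsilon$. Our ratio is then asymptotically smaller than the logarithmic ratio above.

Section 2 defines the two objectives and Section 3 lists the guarantees. Section 4 treats networks with prescribed matches. Section 5 develops a level rounding heuristic and Section 6 a dyadic variant. Section 7 proves the inverse Ackermann bounds. Sections 8 and 9 discuss the results and conclude. Proofs are in the appendices.

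## 2. Matches and Exchangers in Heat Exchanger Network Synthesis

**Table 1: Nomenclature**

| Name | Description |
|---|---|
| $H,\ C,\ N$ | Hot streams, cold streams, total number of streams |
| $I_i,\ f_i$ | Range and heat capacity flow rate of stream $i$ |
| $\kappa$ | Spread, $\max_i f_i/\min_i f_i$ |
| $T_1,\dots,T_k$ | Temperature intervals |
| $D,\ R$ | Net heat capacity, residual heat |
| $v^*,\ e^*$ | Minimum number of matches, of exchangers |
| $v_{LP}$ | Optimal value of the disaggregated relaxation |
| $\gamma_c,\ \ell(i),\ L$ | Size of level $c$, level of stream $i$, number of levels |

### 2.1 Problem Definition

Shift the cold temperatures up by $\Delta T_{\min}$ and reverse the axis, so that heat may move from a point $\tau$ to any $\tau'\ge\tau$. Stream $i\in H\cup C$ occupies an interval $I_i$ and has constant heat capacity flow rate $f_i>0$. Utilities are treated as streams with fixed loads.

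The endpoints $\tau_0<\dots<\tau_k$ of the ranges are the *breakpoints*. We write $T_t=[\tau_{t-1},\tau_t]$ and note that $k<2N$. Let $D(\tau)$ be the hot minus the cold heat capacity present at $\tau$, and let $R(\tau)=\int_{\tau_0}^{\tau}D$. We assume feasibility, i.e. $R\ge0$ and $R(\tau_k)=0$. An instance is *fully pinched* if $R\equiv0$.

A *slice* of stream $i$ is a branch with constant heat capacity $w>0$, its *width*, over an interval $J\subseteq I_i$. It carries heat $w|J|$. An *exchanger* is a hot slice on $[a,b]$ together with a cold slice on $[a',b']$ of equal heat, where $a\le a'$ and $b\le b'$. These are the approach conditions at the two ends of a countercurrent unit.

A *network* is a finite set of exchangers such that, at all but finitely many points of each $I_i$, the widths of the slices of $i$ add up to $f_i$. Streams may thus be split freely, and mixing is isothermal, as in Yee and Grossmann (1990). Let $e^*$ be the minimum size of a network.

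An exchanger is *vertical* if its two slices have the same interval. Up to any point $\tau$, every exchanger has released at least as much heat as it has absorbed, and these differences sum to $R(\tau)$. So in a fully pinched instance all exchangers are vertical.

### 2.2 Mathematical Models

Put $\sigma_{i,s}=f_i|T_s|$ for $i\in H$ with $T_s\subseteq I_i$, and $\delta_{j,t}=f_j|T_t|$ for $j\in C$ with $T_t\subseteq I_j$. All other supplies and demands are zero. For $s\le t$, let $q_{i,s,j,t}\ge0$ be the heat sent from $i$ in $T_s$ to $j$ in $T_t$. The transportation model with disaggregated big-M constraints (cf. Chen et al., 2015) minimizes $\sum_{i,j}y_{i,j}$ subject to

$$\sum_{j,t}q_{i,s,j,t}=\sigma_{i,s},\qquad \sum_{i,s}q_{i,s,j,t}=\delta_{j,t},$$

$$\sum_t q_{i,s,j,t}\le\sigma_{i,s}\,y_{i,j},\qquad \sum_s q_{i,s,j,t}\le\delta_{j,t}\,y_{i,j}.\tag{1}$$

Its value is $v^*$ for binary $y$, and $v_{LP}$ for $0\le y\le1$. The $y$-values at each stream sum to at least 1, and every network induces a feasible solution. Hence

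$$N/2\le v_{LP}\le v^*\le e^*.\tag{2}$$

## 3. Performance Guarantees

Table 2 lists the worst-case bounds. Logarithms in asymptotic bounds are taken to be at least 1. Define $A_0(x)=x+1$, and let $A_{r+1}(x)$ be the $x$-fold iterate of $A_r$ applied to $x$. The inverse Ackermann function is $\alpha(N)=\min\{r\ge1:A_r(r)\ge N\}$.

**Table 2: Worst-case bounds**

| Quantity | Upper bound | Lower bound | Theorems |
|---|---|---|---|
| Exchangers per match, same pairs | $O(k)$ | $\Omega(k)$, even for $\kappa<2$ | 1 |
| $e^*/v_{LP}$ and $v^*/v_{LP}$ | $O(\log\kappa/\log\log\kappa)$ | $\Omega(\log\kappa/\log\log\kappa)$ | 3, 5 |
| $e^*$ and $v^*$, for $\kappa\le N/2$ | $O(\kappa N)$ | $\Omega(\kappa N)$ | 4 |
| $e^*/v^*$, any $\kappa$ | $O(\log N)$ | $\Omega(\alpha(N))$ | 6, 7 |
| $e^*$ per match of a steady solution | $O(\alpha(N))$ | $\Omega(\alpha(N))$ | 7, 8 |

## 4. Networks with Prescribed Matches

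The sequential method keeps the pairs chosen by the matches model. This can be as costly as building each temperature interval separately.

**Theorem 1.** *Every solution with $v$ matches can be realized on the same pairs with at most $2kv$ exchangers. There are instances with $\kappa<2$ and $k=N/4$ in which some optimal set of matches needs $\Omega(k)$ exchangers per match.*

**Proof:** See Appendix B.

From now on, a network may use any pairs.

## 5. Level Rounding Heuristic

### 5.1 Level Relaxation

Fix an integer $K\ge10$ and put $\gamma_c=K^c\min_if_i$. The *level* $\ell(i)$ of stream $i$ is the largest $c$ with $\gamma_c\le f_i$. The levels are $0,\dots,L-1$, where $L=1+\lfloor\log_K\kappa\rfloor$.

The relaxation ignores who is matched with whom. In interval $T_t$, stream $i$ divides its heat capacity into *loads* $x_{i,c,t}$ on the levels $c\le\ell(i)$. It reserves a width $z_{i,c}$ on level $c$, and width on that level costs $1/\gamma_c$ per unit.

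Hot and cold loads on one level cancel. Any difference is handled by hot slices of width $\varphi^H_{c,J}$ and cold slices of width $\varphi^C_{c,J}$, where $J$ ranges over the intervals between two breakpoints. Think of such a hot slice as depositing its heat in a common reservoir when it ends. A cold slice withdraws its heat when it starts. All variables are nonnegative, and $x_{i,c,t}=z_{i,c}=0$ for $c>\ell(i)$. The program LevelLP is

$$\zeta_K=\min\ \sum_c\frac1{\gamma_c}\Big(\sum_i z_{i,c}+\sum_J(\varphi^H_{c,J}+\varphi^C_{c,J})\Big)$$

subject to

$$\sum_c x_{i,c,t}=f_i,\qquad x_{i,c,t}\le z_{i,c}\qquad(T_t\subseteq I_i),\tag{3}$$

$$\sum_{i\in H}x_{i,c,t}-\sum_{j\in C}x_{j,c,t}=d_{c,t}:=\sum_{J\supseteq T_t}(\varphi^H_{c,J}-\varphi^C_{c,J}),\tag{4}$$

$$\sum_c\ \sum_{J=[a,b]:\ a<u<b}\big((u-a)\varphi^H_{c,J}+(b-u)\varphi^C_{c,J}\big)\le R(u)\tag{5}$$

for every breakpoint $u$. Streams absent from $T_t$ have no load there. The program is feasible, since slices on single temperature intervals do not appear in (5).

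A match may store and release heat arbitrarily often at no extra cost, while LevelLP pays for every slice. The next theorem shows that this costs only a factor $O(K)$.

**Theorem 2.** $\zeta_K\le8K\,v_{LP}$.

**Proof:** See Appendix C.

### 5.2 Rounding

The optimal loads may oscillate, so we recompute them greedily. Fix *caps* $\overline W_{i,c}$, nondecreasing in $c$, such that

$$\min\Big\{f_i,\sum_{c'\le c}z_{i,c'}\Big\}\le\overline W_{i,c}\le f_i.\tag{6}$$

By (3), $\overline W_{i,c}=f_i$ for $c\ge\ell(i)$. Order the streams of each side, once and for all, by nondecreasing $f_i$.

**Algorithm 1: Level Filling, for the streams present in $T_t$.** Set $W_{i,-1}=0$. For $c=0,\dots,L-1$:

1. Let $\mu^H$ be the sum of $f_i-W_{i,c-1}$ over hot streams with $\ell(i)\le c$. Define $\mu^C$ likewise.
2. Set $Y^H=\max\{\mu^H,\mu^C+d_{c,t}\}$ and $Y^C=Y^H-d_{c,t}$.
3. Distribute $Y^H$ over the hot streams in order, giving each stream $i$ as much as possible up to $\overline W_{i,c}-W_{i,c-1}$. Distribute $Y^C$ over the cold streams likewise.
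4. Call the amounts received $g_{i,c,t}$, and set $W_{i,c}=W_{i,c-1}+g_{i,c,t}$.

To *cut* a profile $(g_t)$ with unit $\gamma$, proceed as follows. A value $0<g_t<\gamma$ becomes one slice on $T_t$. A value $g_t\ge\gamma$ is written as a stack of layers of width $\gamma$ and a top of width in $[\gamma,2\gamma)$. Each maximal run of intervals in which a given layer is present becomes one slice. The top gives one slice for each maximal run on which $g_t$ is constant.

**Algorithm 2: Level Rounding (LR).**

1. Solve LevelLP. Put $Z_{i,c}=\sum_{c'\le c}(z_{i,c'}+\gamma_{c'})$. Set $\overline W_{i,c}=Z_{i,c}$ if $Z_{i,c}\le f_i/2$, and $\overline W_{i,c}=f_i$ otherwise.
2. Run Algorithm 1 in every interval.
3. For each level $c$, with unit $\gamma=\gamma_c/2$:
   - Cut each profile $(g_{i,c,t})_t$ into slices of stream $i$.
   - Cut $(d_{c,t}^+)_t$ into cold *dummy* slices. Scan the breakpoints $u$ in increasing order, and let $\omega_u$ be the total $\varphi^H_{c,J}$ over intervals $J$ ending at $u$. Among the cold dummies with $u$ in their interior, divide at $u$ the $\lceil\omega_u/\gamma\rceil$ that start earliest, or all if there are fewer.
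   - Create hot dummies from $((-d_{c,t})^+)_t$ and $\varphi^C$ by the mirror-image rule.
   - Combine all slices of the level into vertical exchangers by Lemma 10.
4. Delete the dummies. Combine the *reservoir slices*, i.e. those that were paired with dummies, by Lemma 9(ii).

**Theorem 3.** *Algorithm LR returns a network with $O(\zeta_K+LN)$ exchangers, where the constant is independent of $K$. For $K=\max\{10,\lceil\sqrt{\log\kappa}\rceil\}$, it runs in polynomial time and uses $O(\log\kappa/\log\log\kappa)\cdot v_{LP}$ exchangers.*

**Proof:** See Appendix D.

By (2), this ratio holds for the minimum number of matches and for the minimum number of exchangers.

### 5.3 Balanced Streams

Applying Hohmann's rule between consecutive pinches can predict $\Theta(N^2)$ units. For balanced streams, linearly many always suffice.

**Theorem 4.** *Every instance has $e^*=O(\kappa N)$. For every integer $\kappa\le N/2$, some instance has $v^*\ge\kappa N/2$.*

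**Proof:** See Appendix D.

### 5.4 Integrality Gap

No rounding of (1) can improve the order of the ratio in Theorem 3.

**Theorem 5.** *There are instances with arbitrarily large $\kappa$ and $v^*=\Omega(\log\kappa/\log\log\kappa)\cdot v_{LP}$. This remains true after adding the constraints $\sum_{s,t}q_{i,s,j,t}\le U_{i,j}y_{i,j}$, where $U_{i,j}$ is the maximum heat that $i$ and $j$ can feasibly exchange.*

**Proof:** See Appendix D.

These $U_{i,j}$ are the tightest valid big-M parameters, the ones computed by Letsios et al. (2018).

## 6. Dyadic Rounding Heuristic

For very large $\kappa$, it is better to round the output of Algorithm 1 along a binary tree of temperature intervals, using small streams first.

**Theorem 6.** *A network with $O(\log k)\cdot v_{LP}$ exchangers can be computed in polynomial time.*

**Proof:** See Appendix E.

## 7. Unbounded Heat Capacity Spread

Theorem 5 concerns a relaxation, so it leaves open whether $e^*=O(v^*)$. We show that this fails.

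In a fully pinched instance, match $(i,j)$ has a *rate* $q_{i,t,j,t}/|T_t|$ on $I_i\cap I_j$. Call a solution *steady* if, for every match, the downward jumps of the rate inside $I_i\cap I_j$ add up to at most its initial value. For example, monotone rates are steady.

**Theorem 7.** *There are fully pinched instances with arbitrarily large $N$ that have a steady solution with at most $2N$ matches, but have $e^*=\Omega(N\alpha(N))$.*

**Proof:** See Appendix F.

**Theorem 8.** *If a fully pinched instance has a steady solution with $v$ matches, then $e^*=O(v\,\alpha(N))$.*

**Proof:** See Appendix F.

## 8. Discussion of Contributions

Theorems 1 and 3 together say that, for balanced streams, the optimal *number* of matches predicts the number of exchangers up to a constant factor. The optimal *set* of matches can nevertheless be a very poor basis for a network.

Several tools are borrowed:

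- Theorem 2 smooths dual prices by isotonic regression (Barlow et al., 1972) and uses an observation of Crandall and Tartar (1980).
- Lemma 9 uses the greedy pairing of Furman and Sahinidis (2004), and Lemma 10 uses periodic rebuilding (Overmars, 1983).
- Theorem 5 exploits small residual demands, the weakness that knapsack cover inequalities address (Carr et al., 2000).
- The size-ordered rule in Theorem 6 resembles the greedy algorithm of Chen et al. (2025).
- Theorem 8 uses the interval families of Yao (1982) and Alon and Schieber (1987). The recursion in Theorem 7 is modelled on lower bounds for partial sums (Yao, 1982; Chazelle and Rosenberg, 1991).

One bound is not tight. For unrestricted instances, we only place the worst-case ratio $e^*/v^*$ between $\Omega(\alpha(N))$ and $O(\log N)$. Our model also leaves out exchanger area, bypasses and non-isothermal mixing. We have not optimized constants or tested the algorithms numerically.

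## 9. Conclusion

The minimum number of matches is a constant-factor proxy for the minimum number of heat exchangers whenever the spread of heat capacities is bounded, but not in general. The disaggregated relaxation estimates both counts within a tight factor $\Theta(\log\kappa/\log\log\kappa)$. Whether $O(\alpha(N))$ exchangers per match always suffice remains open.

## References

- Alon, N., B. Schieber. 1987. Optimal preprocessing for answering on-line product queries. Tech. Rep. 71/87, Tel Aviv University.
- Barlow, R. E., D. J. Bartholomew, J. M. Bremner, H. D. Brunk. 1972. *Statistical Inference under Order Restrictions*. Wiley.
- Carr, R. D., L. K. Fleischer, V. J. Leung, C. A. Phillips. 2000. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*.
- Cerda, J., A. W. Westerberg. 1983. Synthesizing heat exchanger networks having restricted stream/stream matches using transportation problem formulations. *Chem. Eng. Sci.* 38.
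- Chazelle, B., B. Rosenberg. 1991. The complexity of computing partial sums off-line. *Int. J. Comput. Geom. Appl.* 1.
- Chen, Y., I. E. Grossmann, D. C. Miller. 2015. Computational strategies for large-scale MILP transshipment models for heat exchanger network synthesis. *Comput. Chem. Eng.* 82.
- Chen, Y., S. Li, Z. Liang. 2025. Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.
- Crandall, M. G., L. Tartar. 1980. Some relations between nonexpansive and order preserving mappings. *Proc. AMS* 78.
- Floudas, C. A., A. R. Ciric, I. E. Grossmann. 1986. Automatic synthesis of optimum heat exchanger network configurations. *AIChE J.* 32.
- Furman, K. C., N. V. Sahinidis. 2001. Computational complexity of heat exchanger network synthesis. *Comput. Chem. Eng.* 25.
- Furman, K. C., N. V. Sahinidis. 2004. Approximation algorithms for the minimum number of matches problem in heat exchanger network synthesis. *Ind. Eng. Chem. Res.* 43.
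- Hohmann, E. C. 1971. *Optimum Networks for Heat Exchange*. PhD thesis, University of Southern California.
- Letsios, D., R. Baltean-Lugojan, F. Ceccon, M. Mistry, J. Wiebe, R. Misener. 2020. Approximation algorithms for process systems engineering. *Comput. Chem. Eng.* 132. arXiv:1909.12328.
- Letsios, D., G. Kouyialis, R. Misener. 2018. Heuristics with performance guarantees for the minimum number of matches problem in heat recovery network design. *Comput. Chem. Eng.* 113. arXiv:1709.04688.
- Linnhoff, B., E. Hindmarsh. 1983. The pinch design method for heat exchanger networks. *Chem. Eng. Sci.* 38.
- Overmars, M. H. 1983. *The Design of Dynamic Data Structures*. Springer.
- Papoulias, S. A., I. E. Grossmann. 1983. A structural optimization approach in process synthesis II: Heat recovery networks. *Comput. Chem. Eng.* 7.
- Wood, R. M., R. J. Wilcox, I. E. Grossmann. 1985. A note on the minimum number of units for heat exchanger network synthesis. *Chem. Eng. Commun.* 39.
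- Yao, A. C. 1982. Space-time tradeoff for answering range queries. *STOC*.
- Yee, T. F., I. E. Grossmann. 1990. Simultaneous optimization models for heat integration II: Heat exchanger network synthesis. *Comput. Chem. Eng.* 14.

## Appendix A. Pairing Slices

All slices that we construct have their endpoints at breakpoints. A slice of width $w$ on $[a,b]$ with $a<u<b$ *holds* heat $w(u-a)$ at $u$ if it is hot, and $w(b-u)$ if it is cold. Other slices hold nothing at $u$.

**Lemma 9.** *Consider hot and cold slices of equal total heat. They can be combined into at most as many exchangers as there are slices, provided that either:*

*(i) they all have the same interval, or*

*(ii) at each breakpoint $u$, the heat they hold is at most $r(u)$, the heat they release before $u$ minus the heat they absorb before $u$.*

**Proof.** Sort the hot slices by right endpoint and the cold slices by left endpoint. Repeatedly exchange as much heat as possible between parallel branches of the first unfinished hot slice and the first unfinished cold slice. Each step finishes a slice. This proves (i).

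For (ii), subtract the held heat from $r(u)$. The result is the heat of the hot slices ending at or before $u$, minus the heat of the cold slices starting before $u$. By assumption it is nonnegative.

Suppose that hot $[a,b]$ is paired with cold $[a',b']$, and let $u$ be the breakpoint following $a'$. The inequality at $u$ forces $b\le u\le b'$. Since $a<u$, we also have $a\le a'$. ∎

**Lemma 10.** *Consider $S$ slices whose hot and cold widths agree in every temperature interval. Suppose that all widths are at most $2\gamma$, and that slices spanning more than one interval have width at least $\gamma$. Then they can be combined into at most $36S$ vertical exchangers.*

**Proof.** Divide the axis into phases. If a phase starts at $A$, let $n_A$ be the number of slices containing its first interval. The phase is the longest run $[A,B]$ of intervals such that at most $n_A/9$ slices overlap it without covering it. Call these $r$ slices *transients*, and call the slices covering the phase *survivors*.

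At least $n_A/9$ slices have an endpoint in $(A,B]$. This follows from maximality, or, in the last phase, because all slices end. Hence $\sum_An_A\le18S$, and it suffices to use $2n_A$ exchangers per phase.

If $r>0$, the phase has at least two intervals, so survivors have width at least $\gamma$. Let there be $n_H$ hot and $n_C$ cold survivors, so that $n_H+n_C\ge n_A-r$. Balance in the first interval gives $n_H\le2(n_C+r)$. Therefore $3n_C\ge n_A-3r\ge6r$. So $n_C\ge2r$, and by symmetry $n_H\ge2r$.

Restrict each transient to the phase and split it into two parallel halves, each of width at most $\gamma$. Give each half its own hot survivor and its own cold survivor. From both, take a strip of the half's width over $[A,B]$.

For a hot half on $[a,b]$, pair it with the cold strip on $[a,b]$, and pair the two strips with each other on $[b,B]$. This leaves a cold slice on $[A,a]$ and a hot slice on $[A,b]$, where empty slices are dropped. Treat cold halves symmetrically.

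We have used at most $4r$ exchangers. At most $n_A+4r$ slices remain in the phase, and all start at $A$. They are balanced in every interval, so for each $b$ the hot and cold slices on $[A,b]$ have equal total width. Apply Lemma 9(i) for each $b$. The phase uses at most $n_A+8r\le2n_A$ exchangers. ∎

## Appendix B. Networks with Prescribed Matches

**Proof of Theorem 1.** The heat of one match gives at most $2k$ slices on single intervals. They hold no heat, and $r(u)\ge0$, so Lemma 9(ii) gives the upper bound.

For the lower bound, let $p\ge2$. On $[0,p]$, place hot streams $i_1,\dots,i_p$ of heat capacity $10p+1$ and cold streams $j_1,\dots,j_p$ of heat capacity $10p$. On each $[t-1,t]$, place a short hot stream of heat capacity $\theta_t$ and a short cold stream of heat capacity $\theta_t+p$. Here $\theta_t$ alternates between $6p$ and $7p$. The instance is fully pinched, with $N=4p$, $k=p$ and $\kappa<2$.

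Use the path $j_1,i_1,j_2,i_2,\dots,j_p,i_p$. Attach all short hot streams to $j_1$ and all short cold streams to $i_p$. This tree has $N-1$ matches, and its rates are forced. In interval $t$, stream $i_r$ sends $10p-\theta_t-r+1>0$ to $j_r$ and $\theta_t+r$ to its other partner.

Thus the rate of each of the $p$ pairs $(i_r,j_r)$ changes at $p-1$ points. Each change requires an exchanger of that pair to start or end. So at least $p(p-1)/2$ exchangers are needed.

It remains to show that the tree is optimal. A connected component of any solution is balanced in every interval. If it has $a$ long hot and $b$ long cold streams, their net heat capacity is $10p(a-b)+a$. For each $t$, balance requires this number to lie in $\{0,\,p,\,-\theta_t,\,\theta_t+p\}$.

Modulo $10p$, the number equals $a\in[0,p]$, so it is $0$ or $p$. In the first case the component is empty, and in the second it contains every stream. So every solution is connected and has at least $N-1$ matches. ∎

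## Appendix C. Level Relaxation

For a step function $p$ on an interval $I$, let $p^I$ be the slope of the greatest convex minorant of a primitive of $p$ on $I$. This is the isotonic regression of $p$. It is nondecreasing, jumps only where $p$ does, and has the same integral over $I$. Moreover, $p\le p'$ implies $p^I\le p'^I$ (Barlow et al., 1972). Comparing both functions with $\max\{p,p'\}$ gives

$$\int_I(p^I-p'^I)^+\le\int_I(p-p')^+.\tag{7}$$

**Proof of Theorem 2.** We bound the value of every feasible solution of the dual of LevelLP.

*The dual.* Give the equations in (3) the multipliers $|T_t|\tilde p_i(T_t)$ for hot streams and $-|T_t|\tilde p_j(T_t)$ for cold streams. Give (4) the multipliers $-|T_t|\tilde\pi_c(T_t)$, and give (5) the multipliers $-\nu_u\le0$. Put

$$\nu(\tau)=\sum_{u<\tau}\nu_u,\qquad p_i=\tilde p_i+\nu,\qquad\pi_c=\tilde\pi_c+\nu.$$

Since $R(\tau_k)=0$, we have $-\sum_u\nu_uR(u)=\int D\nu$. So the dual value is

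$$V=\sum_{i\in H}f_i\int_{I_i}p_i-\sum_{j\in C}f_j\int_{I_j}p_j.$$

The dual constraints for $x$ and $z$ give, for hot $i$ with $c\le\ell(i)$ and cold $j$ with $c\le\ell(j)$,

$$\int_{I_i}(p_i-\pi_c)^+\le\frac1{\gamma_c},\qquad\int_{I_j}(\pi_c-p_j)^+\le\frac1{\gamma_c}.\tag{8}$$

For breakpoints $a<b$, we have

$$\sum_{a<u<b}\nu_u(u-a)=\int_a^b(\nu(b)-\nu),\qquad\sum_{a<u<b}\nu_u(b-u)\le\int_a^b(\nu-\nu(a)).$$

So the dual constraints for $\varphi^H$ and $\varphi^C$ give

$$\int_a^b(\pi_c-\nu(b))\le\frac1{\gamma_c},\qquad\int_a^b(\nu(a)-\pi_c)\le\frac1{\gamma_c}.\tag{9}$$

*Smoothing the level prices.* Let $\Psi$ be a primitive of $\pi_c$ on the whole axis. Let $\hat\Psi$ be its greatest convex minorant and $\hat\pi_c$ the slope of $\hat\Psi$.

By (9), for each breakpoint $u$, the line of slope $\nu(u)$ through $(u,\Psi(u)-1/\gamma_c)$ lies below $\Psi$. It therefore lies below $\hat\Psi$. It follows that $0\le\Psi-\hat\Psi\le1/\gamma_c$ and that (9) also holds for $\hat\pi_c$. Since $\hat\pi_c$ is nondecreasing,

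$$\int_{\tau_0}^u(\hat\pi_c-\nu(u))^+\le\frac1{\gamma_c},\qquad\int_u^{\tau_k}(\nu(u)-\hat\pi_c)^+\le\frac1{\gamma_c}.\tag{10}$$

Let $I$ be the range of a stream, and let $\Psi^I$ be the greatest convex minorant of $\Psi$ on $I$. Then $\hat\Psi\le\Psi^I\le\Psi$ on $I$. The difference $\Psi^I-\hat\Psi$ takes values in $[0,1/\gamma_c]$, vanishes at the kinks of $\hat\Psi$, and is convex wherever $\hat\Psi$ is linear. So it is first nonincreasing and then nondecreasing. Hence the positive and the negative part of $\pi_c^I-\hat\pi_c$ each have integral at most $1/\gamma_c$ over $I$.

*Smoothing the stream prices.* Replace $p_i$ by $\hat p_i=p_i^{I_i}$, which leaves $V$ unchanged. By (7), (8) and the last paragraph, for the same indices as in (8),

$$\int_{I_i}(\hat p_i-\hat\pi_c)^+\le\frac2{\gamma_c},\qquad\int_{I_j}(\hat\pi_c-\hat p_j)^+\le\frac2{\gamma_c}.\tag{11}$$

*Comparison.* Let $(q,y)$ attain $v_{LP}$, and write $s,t$ for $T_s,T_t$. Heat conservation gives

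$$V=\sum_{i,s,j,t}q_{i,s,j,t}\,(\hat p_i(s)-\hat p_j(t)).$$

Fix a pair with $c=\ell(i)\le\ell(j)=c'$, and let $u$ be the left endpoint of $I_j$. Consider a term with $q_{i,s,j,t}>0$. If $T_s\subseteq I_j$, then $\hat p_j(t)\ge\hat p_j(s)$, so the price difference is at most

$$(\hat p_i-\hat\pi_c)^+(s)+(\hat\pi_c-\hat p_j)^+(s).$$

Otherwise $T_s$ lies before $u$ and $T_t$ after it. The price difference is then at most

$$(\hat p_i-\hat\pi_c)^+(s)+(\hat\pi_c(s)-\nu(u))^++(\nu(u)-\hat\pi_{c'}(t))^++(\hat\pi_{c'}-\hat p_j)^+(t).$$

Sum the terms in $s$ using the first inequality of (1), and the terms in $t$ using the second. By (10) and (11), the pair contributes at most

$$y_{i,j}\Big(\frac{5f_i}{\gamma_c}+\frac{3f_j}{\gamma_{c'}}\Big)\le8K\,y_{i,j}.$$

The case $\ell(j)<\ell(i)$ is the mirror image, with $u$ the right endpoint of $I_i$. So $V\le8Kv_{LP}$, and strong duality finishes the proof. ∎

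## Appendix D. Level Rounding Heuristic

**Lemma 11.** *For caps satisfying (6), Algorithm 1 can always distribute $Y^H$ and $Y^C$. Its loads satisfy (4), sum to $f_i$ for each stream present, and vanish for $c>\ell(i)$.*

**Proof.** Put $W^*_{i,c}=\sum_{c'\le c}x_{i,c',t}$, which is at most $\overline W_{i,c}$. For a set $X$ of streams, write $W_c(X)=\sum_{i\in X}W_{i,c}$, and similarly for $W^*$ and $\overline W$. We show by induction on $c$ that $W_c(X)\le W_c^*(X)$ for every suffix $X$ of either order.

Let $E$ be one side, and let $X_c$ be its suffix of streams with $\ell(i)>c$. Then

$$W_{c-1}(E)+\mu^E=\sum_{i\in E\setminus X_c}f_i+W_{c-1}(X_c)\le W^*_c(E).$$

On at least one side $Y^E=\mu^E$, so on that side the new total is at most $W^*_c(E)$. The hot total minus the cold total equals $\sum_{c'\le c}d_{c',t}$ for both $W$ and $W^*$. So the same bound holds on the other side. In particular, the amounts fit under the caps.

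A suffix $X$ that receives nothing satisfies the claim by induction. If $X$ receives something, all earlier streams are at their caps, and

$$W_c(X)=W_c(E)-\overline W_c(E\setminus X)\le W^*_c(E)-W^*_c(E\setminus X)=W_c^*(X).$$

Finally, streams with $\ell(i)\le c$ come first and $Y^E\ge\mu^E$, so they are full after level $c$. ∎

Add an empty interval at each end of the axis, and let $\mathrm{TV}_c=\sum_{i,t}|g_{i,c,t+1}-g_{i,c,t}|$.

**Lemma 12.** *For caps satisfying (6),*

$$\sum_c\frac{\mathrm{TV}_c}{\gamma_c}\le16\sum_c\frac1{\gamma_c}\Big(\sum_i\overline W_{i,c}+\sum_J(\varphi^H_{c,J}+\varphi^C_{c,J})\Big).$$

**Proof.** Compare two consecutive intervals, giving absent streams cap $0$. Let $G_c$ be the $\ell_1$-change of the loads on level $c$. Let $\eta_c$ be the $\ell_1$-change of the caps on level $c$, plus the absolute change of $d_{c,t}$. Put $\Delta=\eta_c+\sum_{c'<c}G_{c'}$.

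The rooms $\overline W_{i,c}-W_{i,c-1}$ change by at most $\Delta$ in total. Each of $\mu^H,\mu^C$ is a sum of rooms, so each of $Y^H,Y^C$ changes by at most $\Delta$.

In $\ell_1$-norm, Step 3 is 1-Lipschitz in the amount distributed. It is 2-Lipschitz in the rooms, because changing one room moves that stream's load, and the total of the later loads, by at most the change. So $G_c\le4\Delta$.

Divide by $\gamma_c$, sum over $c$, and use $K\ge10$:

$$\sum_c\frac{G_c}{\gamma_c}\le4\sum_c\frac{\eta_c}{\gamma_c}+\frac49\sum_c\frac{G_c}{\gamma_c}.$$

Thus $\sum_cG_c/\gamma_c\le8\sum_c\eta_c/\gamma_c$. Now sum along the axis. Each cap and each $\varphi$ contributes to $\eta_c$ at two breakpoints. ∎

**Lemma 13.** *Step 3 of Algorithm LR creates $O(\zeta_K+LN)$ slices before applying Lemma 10.*

**Proof.** The caps of Algorithm LR satisfy (6) and $\overline W_{i,c}\le2Z_{i,c}$. Summing geometric series in Lemma 12 gives $\sum_c\mathrm{TV}_c/\gamma_c=O(\zeta_K+LN)$.

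Cutting a profile with unit $\gamma$ and total variation $\mathrm{TV}$ creates at most $\mathrm{TV}/\gamma$ slices, plus $O(1)$ for each change of value and each value in $(0,\gamma)$. So the dummies of level $c$, including their divisions, number $O(k+\sum_J(\varphi^H_{c,J}+\varphi^C_{c,J})/\gamma_c)$. It remains to count the small values and the changes among the loads.

Fix an interval. On each level and side, at most one stream receives a positive load without reaching its cap. Call this load *irregular*, and also the same stream's positive load on the next level where it has one. There are at most $4L$ irregular loads per interval. All other loads are *regular*.

A positive regular load equals $\overline W_{i,c}-\overline W_{i,c'}$. Here $c'$ is the previous level on which $i$ has a positive load, and $\overline W_{i,-1}=0$ is used if there is none. If $\overline W_{i,c}<f_i$, this difference is at least $\gamma_c$. Otherwise $\overline W_{i,c'}\le f_i/2$, and the difference is at least $f_i/2\ge\gamma_c/2$. So only irregular loads can be small.

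A change of $g_{i,c,t}$ between consecutive intervals has one of three types.

1. One of the two values is irregular. There are $O(Lk)$ such changes.
2. Both values are regular and one is zero. The change is then at least $\gamma_c/2$, so there are at most $2\sum_c\mathrm{TV}_c/\gamma_c$ such changes.
3. Both values are regular and positive. Then their previous levels $c'$ differ. On the larger of these two levels, the load of $i$ is positive in one interval and zero in the other, which is a change of type 1 or 2. That change determines $c$, as the next loaded level in the interval where it is positive.

So type 3 occurs at most as often as types 1 and 2 together. Since $k<2N$, the lemma follows. ∎

**Lemma 14.** *At every breakpoint $u$, the reservoir slices hold at most $R(u)$.*

**Proof.** Fix a level $c$ and an interval $T_t$. For $u\ge\tau_{t-1}$, let $m_t(u)$ be the total width of the cold dummies that contain $T_t$ and end after $u$. Let $m_t^*(u)$ be the total $\varphi^H_{c,J}$ over intervals $J$ with the same property. Initially,

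$$m_t(\tau_{t-1})=d_{c,t}^+\le m_t^*(\tau_{t-1}).$$

Passing to the next breakpoint $u$, the value $m^*_t$ drops by at most $\omega_u$. Among the dummies with $u$ in their interior, those containing $T_t$ start earliest, and all have width at least the unit $\gamma$. So $m_t$ drops by at least $\omega_u$, or to zero. By induction, $m_t(u)\le m_t^*(u)$.

Each hot reservoir slice lies inside its dummy. So the hot reservoir slices of level $c$ hold at most

$$\sum_{t:\,\tau_t\le u}|T_t|\,m_t(u)\le\sum_{t:\,\tau_t\le u}|T_t|\,m^*_t(u)=\sum_{J=[a,b]:\ a<u<b}(u-a)\varphi^H_{c,J}.$$

The cold side is symmetric. Sum over the levels and apply (5). ∎

**Proof of Theorem 3.** By Lemma 11, the slices of each level, with the dummies, are balanced in every interval. By construction they meet the width conditions of Lemma 10. Hot and cold dummies of one level never overlap, so no two dummies are paired.

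In $T_t$, the hot minus the cold reservoir width is $\sum_cd_{c,t}=D$. Hence $r(u)=R(u)$, and Lemma 14 allows the use of Lemma 9(ii). Lemmas 9, 10 and 13 bound the number of exchangers by $O(\zeta_K+LN)$.

By Theorem 2 and (2), this is $O(K+L)\,v_{LP}$. For the stated $K$, both $K$ and $L$ are $O(\log\kappa/\log\log\kappa)$. LevelLP and the sets of slices have polynomial size. ∎

**Proof of Theorem 4.** Take $K>\kappa$, so that $L=1$, and set $x_{i,0,t}=z_{i,0}=f_i$. Decompose $D^+$ into rectangles over the maximal intervals of its superlevel sets, and use their widths as $\varphi^H$. Obtain $\varphi^C$ from $(-D)^+$ in the same way. The total width is at most the total variation of $D$, which is at most $2\sum_if_i$. So this solution costs $O(\kappa N)$.

To check (5), note that at most one kind of rectangle has $u$ in its interior. If $[a,b]$ is the maximal interval around $u$ on which $D>0$, the rectangles hold at most $R(u)-R(a)\le R(u)$. If instead $D<0$ on $[a,b]$, they hold at most $R(u)-R(b)\le R(u)$. Theorem 3 now gives the upper bound.

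For the lower bound, place $\kappa$ hot streams of heat capacity 1 on $[0,N-\kappa]$. Place one cold stream of heat capacity $\kappa$ on each unit interval. The instance is fully pinched, so all $\kappa(N-\kappa)$ pairs must be matched. ∎

**Proof of Theorem 5.** Let $h\ge2$, $B=2h^2$ and $k=hB^{2h}$. For $r=1,\dots,h$, group $r$ consists of:

- $(1-1/h)B^{2r}$ hot streams of heat capacity $B^{-r}$ on $[0,k]$;
- cold streams of heat capacity $B^r$ and length $hB^{2r}$ that tile $[0,k]$.

On each unit interval, add a short hot stream of heat capacity $F=\sum_rB^r/h$. The instance is fully pinched and has $\kappa=B^{2h}$, so $h=\Theta(\log\kappa/\log\log\kappa)$.

*A fractional solution.* Let the hot streams of each group serve that group's cold streams. Let each short stream supply the missing rate $B^r/h$ to group $r$. Set $y_{i,j}$ to the rate of the match divided by $\min\{f_i,f_j\}$. This satisfies (1). It also satisfies the added constraints, since $U_{i,j}=\min\{f_i,f_j\}\,|I_i\cap I_j|$.

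The matches inside a group cost at most $k/h$. The matches of a short stream cost at most $\sum_r\big(1/h+B^r/(hF)\big)=2$. So the total cost is at most $3k$.

*Integral solutions.* We claim that every cold stream of group $r$ has at least $hB^{2r}$ matches. This is clear if it is matched with all the short streams in its range. Otherwise, in some interval it is served only by long hot streams. Groups $1,\dots,r$ supply a rate of at most

$$(1-1/h)B^r+2B^{r-1}\le\big(1-\tfrac1{2h}\big)B^r.$$

The rest comes from streams of heat capacity at most $B^{-r-1}$. It needs at least $B^{2r+1}/(2h)=hB^{2r}$ of them, which proves the claim. So the cold streams of each group have at least $k$ matches, and $v^*\ge hk$. ∎

## Appendix E. Dyadic Rounding Heuristic

**Proof of Theorem 6.** Take $K=10$, and run Algorithm 1 with the smallest caps allowed by (6). Lemma 12 and Theorem 2 give $\sum_c\mathrm{TV}_c/\gamma_c=O(v_{LP})$. Define the *weight* of a slice of stream $i$ as its width divided by $f_i$.

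*Slices of small total weight.* On level $c$, consider the load profiles of the streams. Add a cold dummy of width $\varphi^H_{c,J}$ and a hot dummy of width $\varphi^C_{c,J}$ on every $J$. These profiles are balanced by (4).

Sweep the axis, maintaining open vertical pairs that fill all the profiles. When a profile drops, close pairs of total width at most the drop, splitting one if necessary, until that profile is no longer overfilled. Then open new pairs greedily. This creates polynomially many pairs, of total width at most $\mathrm{TV}_c+\sum_J(\varphi^H_{c,J}+\varphi^C_{c,J})$.

Delete the dummies. Streams loaded on level $c$ have $f_i\ge\gamma_c$, so the remaining slices have total weight $O(v_{LP})$. Each belongs to a vertical pair or is a reservoir slice. The reservoir slices have net width $D$, and they hold at most $R(u)$ by (5).

Build a balanced binary tree on the temperature intervals, and identify each node with the interval it spans. Divide every slice into its maximal nodes. The weight becomes $O(v_{LP}\log k)$, and the held heat does not increase.

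For each side and node $J$, let $w_J$ be the total width of the slices on $J$. Any other division of the streams into slices with the same totals $w_J$ also yields a network. Indeed, one extra split per node and side restores the vertical and reservoir totals, and Lemma 9 then applies. So it suffices to find such a division with few slices, for each side separately.

*Rounding.* Divide each stream into *pieces* on its maximal nodes, and process the tree from the root down. The pieces available at $J$ are those that originate at $J$ and the remainders passed on by its parent. Take total width $w_J$ from them in nondecreasing order of $f_i$. Pass all remainders to both children.

The given slices arise from the same process with other choices of what to take. Both processes have the same total width available at every node. So ours is well defined and leaves nothing at the leaves.

By induction, for every $\lambda$ our process passes on no more width from streams with $f_i\le\lambda$ than the given one. Since $1/f=\int_f^\infty\lambda^{-2}d\lambda$, the weight $P_J$ passed on by $J$ is no larger either. In both processes, the total weight taken equals the number of pieces plus $\sum_JP_J$. So our slices have total weight $O(v_{LP}\log k)$.

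A slice of full width has weight 1. Any narrower slice on $J$ comes from a piece that was only partly taken at $J$ or at an ancestor. Each node partly takes at most one piece, so there are $O(k\log k)$ narrower slices. Finally, $k=O(v_{LP})$ by (2). ∎

## Appendix F. Unbounded Heat Capacity Spread

**Proof of Theorem 7.**

*The tree.* Fix $h\ge2$. We build, in depth-first order, an ordered tree whose leaves all have depth $h$. Each node $Q$ has a *period* $\rho(Q)$, and the root has period 1.

Let $\Lambda(Q)$ be the largest period of a leaf to the left of $Q$, or 1 if there is none. An internal node $Q$ gets $2h\Lambda(Q)$ children, each of period $2h\Lambda(Q)\rho(Q)$.

Each node *owns* a residue class modulo its period. The root owns all integers, and each node deals its class cyclically to its children. So the nodes of each depth partition the integers.

Number the leaves $1,\dots,P$ from left to right. Their periods are nondecreasing, and their reciprocals sum to 1. Let $\rho_{\max}$ be the largest period and put $k=2\rho_{\max}$. Note that $P\le\rho_{\max}$.

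*The instance.* For each leaf $j$, *chain* $j$ consists of streams that tile $[0,k]$, with boundaries at the integers owned by $j$. The chain is hot for odd $j$ and cold for even $j$. Its heat capacity $F_j(\tau)$ alternates between $2\cdot10^{-j}$ and $3\cdot10^{-j}$ from one stream to the next. Put

$$x_j=F_j-F_{j+1}+F_{j+2}-\dots\ \ge\ 10^{-j}.$$

Chain 0 has one cold stream on each unit interval, with heat capacity $x_1$. Then $N=k+(k-1)+P\le3k$.

Exchanging heat at rate $x_j$ between chains $j-1$ and $j$ is a feasible solution, so the instance is fully pinched. Two chains have fewer overlapping pairs than streams, so this solution has at most $2N$ matches.

The solution is steady. Within one stream of chain $j$, each later chain changes at most once. So $x_j$ varies there by at most $10^{-j}/9$ in total.

*Windows.* Consider any network; all its exchangers are vertical. Take a non-root node $Q$ and an integer $\tau\in[k/4,3k/4]$ owned by $Q$. Its *window* is the open interval of length $\rho(Q)$ centred at $\tau$. The windows lie in $[0,k]$, those of one node are disjoint, and there are at least $hk/2$ in all.

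Consider an exchanger between a chain below $Q$ and a chain $j'$ to the left of $Q$. Call it *near* for $Q$ if $j'$ lies below a sibling of $Q$. Otherwise, including when $j'=0$, call it *far*. If $Q'$ is the parent of $Q$, a far exchanger has length at most $\Lambda(Q')\le\rho(Q)/(2h)$.

Each window distributes a charge of 1 to endpoints of exchangers, as follows.

*Case 1: far exchangers cover one half of the window.* Then at least $h$ of them overlap that half. Each is shorter than the window, so it has an endpoint in the window. Charge $1/h$ to $h$ such endpoints.

*Case 2: neither half is covered.* Choose an uncovered point in each half, avoiding integers and endpoints of exchangers. Between these two points, exactly one chain $j$ below $Q$ changes. So the net heat capacity of the chains below $Q$ changes by $10^{-j}$.

At either point, this net heat capacity equals the signed total width of the exchangers that join chains below $Q$ to other chains. No far exchanger contributes. Exchangers with chains to the right of $Q$ have total width at most $\sum_{j''>j}3\cdot10^{-j''}\le10^{-j}/3$ at each point, so they cannot account for the change. Hence some near exchanger contains exactly one of the two points. Charge 1 to its endpoint between them.

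An endpoint of an exchanger between chains $j'<j$ is charged only by the $h$ non-root nodes on the path to $j$, and at most once by each. The exchanger is near for at most one of these nodes. So the endpoint receives at most $1+h\cdot(1/h)=2$. Therefore $4e^*\ge hk/2$, which gives $e^*\ge hN/24$.

*Size.* Let $Q$ have height $r$, and let $\lambda\ge\max\{2h,\rho(Q),\Lambda(Q)\}$. We claim that all periods below $Q$ are at most $A_{2r+2}(\lambda)$. This is clear for $r=0$.

For $r\ge1$, the node has at most $\lambda^2$ children, each of period at most $\lambda^3$. Since $\lambda\ge4$, we have $\lambda^3\le\lambda2^\lambda=A_2(\lambda)$. Applying the induction hypothesis to the children in turn bounds the periods by

$$A_{2r}^{(\lambda^2)}(\lambda^3)\le A_{2r+1}(\lambda^3)\le A_{2r+1}(A_{2r+1}(\lambda))\le A_{2r+2}(\lambda),$$

where the superscript denotes iteration. Thus $N\le6A_{2h+2}(2h)\le A_{2h+3}(2h+3)$, and $\alpha(N)\le2h+3$. ∎

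We use the following result (Yao, 1982; Alon and Schieber, 1987). Given $k+1$ points on a line, there is a family of $O(k)$ *canonical* intervals between them such that every interval between two of the points can be partitioned into $O(\alpha(k))$ canonical ones. Fix one such partition for each interval.

**Proof of Theorem 8.** The *checkpoints* of stream $i$ are the endpoints of $I_i$ and the endpoints of $I_i\cap I_j$ for its partners $j$. There are at most $2N+4v=O(v)$ checkpoints in all.

A steady rate is the sum of a nonincreasing and a nondecreasing function, both nonnegative. It is therefore a sum of rectangles, each of which shares an endpoint with $I_i\cap I_j$.

View the rectangles at stream $i$ as arcs between breakpoints. They form a flow of value $f_i$ across $I_i$. Decompose this flow into paths, and divide the paths at the checkpoints they visit. Every arc has an endpoint at a checkpoint, so each resulting *link* consists of at most two arcs. Through the fixed partitions, each link is a sequence of $O(\alpha(k))$ canonical intervals.

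Introduce a nonnegative variable for the width of each link of each stream, and impose two sets of equations:

- for each stream $i$, its links form a flow of value $f_i$ from its first checkpoint to its last;
- for each canonical interval, the hot links and the cold links using it have equal total width.

The steady solution shows that this system is feasible. It has $O(v+k)=O(v)$ equations, so a basic feasible solution uses $O(v)$ links. These links divide the streams into $O(v\,\alpha(k))$ slices on canonical intervals. Applying Lemma 9(i) to each canonical interval gives a network with $O(v\,\alpha(N))$ exchangers. ∎
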